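\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\best}{L^{\mathrm{best}}}

\title{Optimal Data Selection under Adversarial Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly ordered stream can be summarized about as well as a dataset held in memory, but a stream merged from many devices is rarely in random order. We study monotone submodular maximization when only the clean points are randomly ordered and an adversary inserts any number of other points among them. We give a single-pass, polynomial-time algorithm that stores $O(k/\epsilon^2)$ points and returns at most $k$ of them, with approximation ratio $1-1/e-\epsilon-k^{-1/3}$. The constant $1-1/e$ is optimal even without injections. The best previous ratio was $0.55$, with memory exponential in $k$, and our result answers a question of Liu, Rubinstein, Vondr\'ak and Zhao. The same limiting ratio holds under $m$ budget constraints of capacity $B\gg\log m$. Given timestamps and a rough estimate of the optimum, it can even be reached with irrevocable decisions, at an additive loss whose order, $\sqrt{\log m/B}$, we show to be optimal when $m\ge B^5$.
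\end{abstract}

\section{Introduction}
When a dataset is too large to keep or to label, a small part of it has to be chosen as the data go by. How well this can be done depends on the order of arrival. Suppose that value is measured by a monotone submodular function and that we may return $k$ points. With small memory, the best possible approximation ratio for large $k$ is $1/2$ in arbitrary order and $1-1/e$ in uniformly random order. Neither model describes a network of devices well. The useful data may be random, but devices report at different speeds, some send long bursts of near-duplicates, and some are faulty or hostile. The known optimal algorithms for random order use position in the stream as a clock, so one long burst invalidates their guarantees. In this paper we show that the ratio $1-1/e$ needs randomness only in the relative order of the $k$ optimal points.

We first preview the method on one stream. We use the \emph{adversarial injections} model of Garg, Kale, Rohwedder and Svensson \cite{garg}. A set $\G$ of clean points arrives in uniformly random order. An adversary who does not know this order inserts other points wherever it likes. The algorithm knows neither the length of the stream nor which points are clean. It competes with
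\[
\OPT=\max\{f(O):O\subseteq\G,\ |O|\le k\}.
\]

Our core routine, \texttt{Ladder}, maintains sets $L_0,\dots,L_k$ with $|L_\ell|\le\ell$, which we call \emph{rungs}. It selects a point $x$ if the total improvement that $x$ offers to the rungs exceeds a threshold:
\begin{equation}\label{eq:preview}
\sum_{\ell=1}^k\big(f(L_{\ell-1}\cup\{x\})-f(L_\ell)\big)^+>\tau .
\end{equation}
It makes these improvements, and it reuses any selected point that later passes the same test. We also erase a small random fraction of the stream unseen. The resulting algorithm returns a set $L$ of at most $k$ points with
\[
\E f(L)\ge\big(1-1/e-\epsilon-k^{-1/3}\big)\OPT .
\]
Table~\ref{tab} compares this with earlier guarantees.

\begin{table}[t]
\caption{Single-pass selection of $k$ points. The $o(1)$ term vanishes as $k$ grows.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Arrival order}&\textbf{Ratio}&\textbf{Points stored}&\textbf{Limit with small memory}\\\hline
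Arbitrary \cite{kazemi}&$1/2-\epsilon$&$O(k/\epsilon)$&$1/2$ \cite{fnsz}\\\hline
Uniformly random \cite{lrvz}&$1-1/e-\epsilon-o(1)$&$O(k/\epsilon)$&$1-1/e$ \cite{lrvz}\\\hline
Injections \cite{garg}&$0.55$&exponential in $k$&$1-1/e$\\\hline
Injections (Theorem~\ref{thm:card})&$1-1/e-\epsilon-k^{-1/3}$&$O(k/\epsilon^2)$&$1-1/e$\\\hline
\end{tabular}
\end{table}

\paragraph{Distributed Setting.}
Werner, Angelopoulos, Bates and Jordan \cite{werner} study $M$ agents who threshold marginal gains on separate streams. Their agents do not communicate, the order is arbitrary, and the approximation factor they prove for the pooled selection is at most $1/(2M)$. We let the agents see the selected points, so that each can evaluate \eqref{eq:preview} locally. Our guarantee then has no dependence on $M$, and it covers two natural situations. In the first, the honest agents sample from a common unknown distribution, and their streams are merged by any schedule fixed in advance. In the second, they hold arbitrary and different data, whose arrival times are independent draws from a common unknown continuous law. In both, any number of faulty agents may send arbitrary data chosen in advance.

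\subsection{Related work}
The greedy algorithm attains $1-1/e$ offline \cite{nwf}. In arbitrary order, thresholding attains $1/2-\epsilon$ \cite{sieve,kazemi}, and this is optimal with small memory \cite{fnsz}. In random order, \cite{norouzi} first exceeded $1/2$. Agrawal, Shadravan and Stein \cite{ass} reached $1-1/e-\epsilon$ for large $k$, and Liu, Rubinstein, Vondr\'ak and Zhao \cite{lrvz} reduced the memory to $O(k/\epsilon)$. Recent results for richer constraints \cite{bfls,aggarwal} also assume that the whole stream is uniformly permuted. Under injections, the best ratio we know of is the $0.55$ of \cite{garg}, obtained from a tree of partial solutions of size exponential in $k$. The concluding section of \cite{lrvz} asks whether its results extend to that model.

Our method is closest to \cite{ass,lrvz}. From them we take the reuse of selected points and the observation that a rejected point leaves no trace in the algorithm's state. Keeping one solution of each size is from \cite{lrvz}. That algorithm divides the stream into windows and uses the window index to decide which sizes to update, which is not possible under injections. Our new ingredients are the rule \eqref{eq:preview}, which needs no clock, its analysis by averaging over many paths up the ladder, and the random erasures. We guess the scale of the optimum as in \cite{sieve,kazemi}.

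With irrevocable decisions and no injections, the problem becomes the submodular secretary problem \cite{bhz,grst}. Abdi, Banihashem, Hajiaghayi and Mittal \cite{abhm} recently proved that its optimal limiting ratio under a cardinality constraint is $1-1/e$. Kesselheim and T\"onnis \cite{kt} obtain a constant ratio under packing constraints with large capacities. Neither result needs an estimate of the optimum, whereas our Theorem~\ref{thm:online} does. Secretary problems with adversarially timed points have been studied for linear objectives \cite{bradac,argue}. Our exponential costs are a standard tool in online packing \cite{aap,ad}. Our impossibility proof uses the rare-class device of \cite{bik} and a coverage function of the kind used in \cite{mv}.

\subsection{Our contribution}
\begin{enumerate}
\item We determine the optimal ratio for streaming submodular maximization under adversarial injections as $k$ grows. It is $1-1/e$, and a number of stored points linear in $k$ suffices (Theorem~\ref{thm:card}). This is our main result.
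\item We obtain the same ratio under many large budgets, such as a labeling budget for each agent together with a shared bandwidth budget (Theorem~\ref{thm:pack}).
\item Given timestamps and a rough estimate of $\OPT$, we obtain it with irrevocable decisions. We show that the loss due to the budgets has the optimal order when there are many of them (Theorems~\ref{thm:online} and~\ref{thm:lower}).
\end{enumerate}

\section{Theory and Methods}
\subsection{Submodularity and injections}
Let $\D$ be the finite set of points in the stream. For a set function $g$, write $g(x|S)=g(S\cup\{x\})-g(S)$.

\begin{definition}[Value function]
A function $f:2^{\D}\to\mathbb{R}_{\ge0}$ is \emph{monotone submodular} if $f(x|S)\ge f(x|T)\ge0$ for all $S\subseteq T\subseteq\D$ and $x\in\D$.
\end{definition}

Throughout, $f$ is monotone submodular. It can be evaluated on sets formed from the stored points and the current point. For $v>0$, the truncation $f_v=\min(f,v)$ is also monotone submodular.

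\begin{definition}[Adversarial injections \cite{garg}]\label{def:inj}
An adversary fixes $f$, a set $\G\subseteq\D$ of clean points, and the position in the stream of every point of $\D\setminus\G$. The clean points fill the remaining positions in uniformly random order. The benchmark $\OPT$ is the largest value of a feasible subset of $\G$.
\end{definition}

The output may contain injected points. If $\G$ contains an optimal solution for $\D$, our bounds are ordinary approximation ratios for the whole stream.

\subsection{Selection under a cardinality constraint}
We state the core routine with a cost term, which is zero in this subsection and is used in the next. A \emph{cost schedule} is a sequence of monotone increasing set functions $C_0\ge C_1\ge\dots\ge C_h$ with $h\ge1$ and $C_0(\emptyset)=0$. Given a scale $v>0$ and rungs $L_0,\dots,L_h$, define
\[
\Psi_\ell(S)=f_v(S)-vC_\ell(S),\qquad
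g_\ell(x)=\big(\Psi_\ell(L_{\ell-1}\cup\{x\})-\Psi_\ell(L_\ell)\big)^+,\qquad
\score(x)=\sum_{\ell=1}^h g_\ell(x).
\]
Algorithm~\ref{alg:ladder} is the core routine. Algorithm~\ref{alg:select} performs the erasures and runs the routine at every relevant scale.

\begin{algorithm}[ht]
\caption{\texttt{Ladder}}\label{alg:ladder}
\textbf{Input} Stream of points; accuracy $\epsilon\in(0,1)$; scale $v$; cost schedule $C_0,\dots,C_h$
\begin{algorithmic}[1]
\State Set $\tau=\epsilon^2v/8$ and $L_0=\dots=L_h=\emptyset$. Let $H$ be an empty list.
\For{each arriving point $x$}
\If{$\score(x)>\tau$}
\State Append $x$ to $H$.
\While{some point of $H$ has score above $\tau$}
\State Let $y$ be the first such point, and set $L'_0=\emptyset$.
\For{$\ell=1,\dots,h$}
\State $L'_\ell\gets$ the first of $L_\ell,\ L_{\ell-1}\cup\{y\},\ L'_{\ell-1}$ that maximizes $\Psi_\ell$
\EndFor
\State $(L_0,\dots,L_h)\gets(L'_0,\dots,L'_h)$ \Comment{one \emph{update}}
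\EndWhile
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{Robust-Select}}\label{alg:select}
\textbf{Input} Stream $\D$; accuracy $\epsilon$; erasure probability $\rho$; a finite family of cost schedules
\begin{algorithmic}[1]
\State Set $\best=\emptyset$. Start a copy of \texttt{Ladder} for each schedule and each $v\in\{2^j:j\in\mathbb{Z}\}$.
\For{each arriving point $x$}
\State With probability $\rho$, independently, erase $x$ and go to the next point.
\State If $f(\{x\})>f(\best)$, set $\best=\{x\}$.
\State Pass $x$ to every copy with $v>f(\best)$.
\State Replace $\best$ by the rung of largest $f$-value, if that rung is better.
\State Delete all copies with $v\le f(\best)$.
\EndFor
\State \Return $\best$
\end{algorithmic}
\end{algorithm}

A copy whose list is empty need not be stored. Only $O(\log(2h/\epsilon))$ copies per schedule need attention at any time (Appendix~\ref{apx:card}).

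\begin{theorem}[Optimality under injections]\label{thm:card}
Let $\epsilon\in(0,1)$ and $|\G|\ge k$. Run \texttt{Robust-Select} with $\rho=k^{-1/3}$ and the single schedule $C_0=\dots=C_k=0$. It takes polynomial time, stores at most $16k/\epsilon^2+k$ points between arrivals, and returns a set of at most $k$ points with
\[
\E f(\best)\ge\big(1-1/e-\epsilon-k^{-1/3}\big)\OPT .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{apx:card}.\end{proof}

The constant cannot be improved. By \cite[Theorem 4.4]{lrvz}, exceeding $1-1/e$ by a fixed amount for general $k$ requires storing $\Omega(|\D|)$ points, even when $\G=\D$ and computation is unlimited.

We add two remarks on resources. First, the rungs can be rebuilt by replaying $H$, so the lists and $\best$ are all that must be kept between arrivals or shared among agents. Holding the rungs explicitly takes $O(k^2)$ pointers per copy. Second, if $\OPT$ is known within a factor of two, one copy suffices. The agents then transmit at most $8k/\epsilon^2$ points in total, however long their streams are.

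Theorem~\ref{thm:card} follows from a guarantee for one copy. Say that a schedule \emph{affords} a set $O$ of $K\ge h$ points if, for all $S\subseteq\D$ and $1\le\ell\le h$,
\begin{equation}\label{eq:afford}
\sum_{o\in O}C_\ell(o|S)+C_{\ell-1}(S)\le K\big(C_{\ell-1}(S)-C_\ell(S)\big).
\end{equation}

\begin{prop}[Guarantee for \texttt{Ladder}]\label{prop}
Fix a set $O$ of $K$ clean points. Suppose that the schedule affords $O$, that $f(O)\le v\le2f(O)$, and that each point is erased independently with probability $\rho\ge K^{-1/3}$. At the end of the stream,
\[
\E\,\Psi_h(L_h)\ge\Big((1-1/e)\frac hK-\epsilon-\rho\Big)f(O).
\]
\end{prop}
\begin{proof}See Appendix~\ref{apx:prop}.\end{proof}

The proof climbs one rung each time a point of $O$ arrives, and compares the step with adding a uniformly random point of $O$. It has to overcome two obstacles.

The first is that the algorithm does not know which rung the proof has reached, so it may reject a point that this rung needs. However, a rejected point cannot be very useful to many rungs at once. We therefore average over about $\epsilon h/2$ climbs that start at different times.

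The second is that the state can reveal which rejected points have gone by. Suppose that all points of $O$ but one would be selected, and that a position reserved for $O$ passes with no selection. Then the exceptional point is known to be lost, and later injections can be designed to exploit this. Erasures supply many other explanations for such a position, and Lemma~\ref{lem:erase} quantifies their effect.

\subsection{Selection under many budgets}
Now let each point arrive with a cost vector $a(x)\in[0,1]^m$. A set $S$ is feasible if $\sum_{x\in S}a_i(x)\le B$ for every $i\in[m]$, where $B$ is a positive integer. Unequal capacities of at least $B$ reduce to this case by rescaling. We measure the use of the budgets by
\[
P(S)=\frac1m\sum_{i=1}^m\prod_{x\in S}\big(1+\epsilon a_i(x)\big).
\]
Let $r$ be a known upper bound on the size of a feasible set. Put $K_0=B$ and $K_{j+1}=\lceil(1+\epsilon)K_j\rceil$. For each $K=K_j\le r$, we use the schedule
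\begin{equation}\label{eq:schedule}
C_\ell(S)=\epsilon\big(\gamma^\ell P(S)-1\big),\qquad
\gamma=\frac{K-1}{K+\epsilon B},\qquad
0\le\ell\le h=\lfloor(1-2\epsilon)(K-1)\rfloor .
\end{equation}

\begin{theorem}[Many budgets under injections]\label{thm:pack}
Let $0<\epsilon\le1/10$, $B\ge\epsilon^{-2}\ln(6m/\epsilon)$ and $|\G|\ge B$. Run \texttt{Robust-Select} with $\rho=B^{-1/3}$ and the schedules \eqref{eq:schedule}. It takes polynomial time, stores $O(r/\epsilon^3)$ points, and returns a feasible set with
\[
\E f(\best)\ge\big(1-1/e-6\epsilon-B^{-1/3}\big)\OPT .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{apx:pack}.\end{proof}

\subsection{Selection without filtering}
So far we have stored more points than we return. If each selection spends the budget at once, as a labeling request does, this is not allowed. For that case we use the \emph{timed} model of \cite{bradac}. Clean points arrive at independent uniform times in $[0,1]$, injected points arrive at times fixed by the adversary, and the algorithm sees the times.

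Suppose we know $v$ and $\kappa\ge1$ with $0<\OPT\le v\le\kappa\,\OPT$. Set $\epsilon=\sqrt{\ln(6\kappa mB)/B}$. Starting from $L=\emptyset$, select a point $x$ arriving at time $t$ if and only if $t\le1-2\epsilon$ and
\begin{equation}\label{eq:online}
f_v(x|L)>\frac{\epsilon v}{\kappa}\,e^{-(\epsilon B+1)t}\,P(x|L).
\end{equation}
This is the marginal-cost rule of \cite{werner}, with a cost that decays over time.

\begin{theorem}[Irrevocable selection]\label{thm:online}
In the timed model, rule \eqref{eq:online} always produces a feasible set, and
\[
\E f(L)\ge\Big(1-1/e-3\sqrt{\ln(6\kappa mB)/B}\Big)\OPT .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{apx:online}.\end{proof}

\begin{theorem}[The loss is necessary]\label{thm:lower}
Let $B$ be sufficiently large and $B^5\le m\le e^B$. No algorithm with irrevocable decisions has ratio greater than
\[
1-1/e-\tfrac1{12}\sqrt{\ln m/B}.
\]
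This holds even without injections, and even if the algorithm knows $\OPT$ and $|\D|$ and may evaluate $f$ on every set of arrived points.
\end{theorem}
\begin{proof}See Appendix~\ref{apx:lower}.\end{proof}

In this range of $m$, and for $\kappa\le m$, the gap between the optimal ratio and $1-1/e$ is therefore $\Theta(\sqrt{\log m/B})$.

\subsection{Limitations}
Like the random-order result of \cite{lrvz}, Theorem~\ref{thm:card} is optimal only in the limit. Its bound exceeds $0.55$ once $k\ge2000$ and $\epsilon$ is small, and we do not determine the optimal ratio for each fixed $k$. The adversary is oblivious to the clean order, as in \cite{garg}. We leave open general matroid constraints, and whether the memory can be reduced to $O(k/\epsilon)$.

\begin{thebibliography}{99}\small
\bibitem{garg} P. Garg, S. Kale, L. Rohwedder, and O. Svensson. Robust algorithms under adversarial injections. ICALP, 2020.
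\bibitem{kazemi} E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi. Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity. ICML, 2019.
\bibitem{fnsz} M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC, 2020.
\bibitem{lrvz} P. Liu, A. Rubinstein, J. Vondr\'ak, and J. Zhao. Cardinality constrained submodular maximization for random streams. NeurIPS, 2021. arXiv:2111.07217.
\bibitem{werner} M. Werner, A. Angelopoulos, S. Bates, and M. Jordan. Optimal data selection: An online distributed view. arXiv:2201.10547, 2022.
\bibitem{nwf} G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming, 14, 1978.
\bibitem{sieve} A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. KDD, 2014.
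\bibitem{norouzi} A. Norouzi-Fard, J. Tarnawski, S. Mitrovi\'c, A. Zandieh, A. Mousavifar, and O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. ICML, 2018.
\bibitem{ass} S. Agrawal, M. Shadravan, and C. Stein. Submodular secretary problem with shortlists. ITCS, 2019.
\bibitem{bfls} N. Buchbinder, M. Feldman, S. Liu, and S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.
\bibitem{aggarwal} V. Aggarwal. Submodular maximization over $p$-systems in one random pass. arXiv:2612.12415, 2026.
\bibitem{bhz} M. Bateni, M. Hajiaghayi, and M. Zadimoghaddam. Submodular secretary problem and extensions. ACM Transactions on Algorithms, 9, 2013.
\bibitem{grst} A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. WINE, 2010.
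\bibitem{abhm} H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.
\bibitem{kt} T. Kesselheim and A. T\"onnis. Submodular secretary problems: Cardinality, matching, and linear constraints. APPROX, 2017.
\bibitem{bradac} D. Bradac, A. Gupta, S. Singla, and G. Zuzic. Robust algorithms for the secretary problem. ITCS, 2020.
\bibitem{argue} C. J. Argue, A. Gupta, M. Molinaro, and S. Singla. Robust secretary and prophet algorithms for packing integer programs. SODA, 2022.
\bibitem{aap} B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. FOCS, 1993.
\bibitem{ad} S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.
\bibitem{bik} M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. SODA, 2007.
\bibitem{mv} A. McGregor and H. T. Vu. Better streaming algorithms for the maximum coverage problem. ICDT, 2017.
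\end{thebibliography}

\appendix
\section{Proofs}
For a copy of \texttt{Ladder}, write $V_\ell=\Psi_\ell(L_\ell)$. Its \emph{state} consists of the list and the rungs. The following facts hold between arrivals, directly from Algorithm~\ref{alg:ladder}.
\begin{enumerate}
\item[(F1)] Each $L_\ell$ consists of at most $\ell$ points of $H$. For $\ell\ge1$, we have $V_\ell\ge\Psi_\ell(L_{\ell-1})\ge V_{\ell-1}\ge0$.
\item[(F2)] No $V_\ell$ ever decreases, and each update increases $\sum_\ell V_\ell$ by more than $\tau$.
\item[(F3)] Every point of $H$ has score at most $\tau$. Hence the first update after a selection uses the selected point $x$, and it increases each $V_\ell$ by at least $g_\ell(x)$.
\item[(F4)] A point that is erased or rejected leaves the state unchanged.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop}}\label{apx:prop}
By (F1) the claim is trivial if $\rho\ge1-1/e$, so assume otherwise. Put
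\[
F=f(O)=f_v(O),\qquad \beta=\rho^2+\rho/2<1,\qquad q=(1-\rho)/K .
\]
Condition on the positions of all points outside $O$, and on which of them are erased. Call the remaining $K$ positions \emph{slots}, and let $\pi(s)$ be the point in the $s$th slot. Then $\pi$ is a uniformly random ordering of $O$, and the slots are erased independently of each other and of $\pi$. For $s\le h$, let $\sigma_s$ be the state just before slot $s$. Let $\sigma_{h+1}$ be the state at the end of the stream.

\paragraph{Step 1: an unselected point comes next with probability about $1/K$ or more.}
\begin{lemma}\label{lem:erase}
Fix $o\in O$ and $s\le h$. Let $\varphi$ be a function of the state, with values in $[0,y]$, that vanishes whenever $o\in H$. Then
\[
\E\big[\varphi(\sigma_s)\mathbf 1\{\pi(s)=o\}\big]\ge\frac1K\big(\E\varphi(\sigma_s)-\beta y\big).
\]
\end{lemma}
\begin{proof}
Define a record $R$ of slots $1,\dots,s-1$ as follows. A slot is \emph{blank} if it is erased or holds $o$. For every other slot, $R$ gives the point it holds. Let $b$ be the number of blanks. Let $\sigma(R)$ be the state reached just before slot $s$ if all blank slots are skipped. This state is determined by $R$.

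If $o$ has not been selected before slot $s$, then $\sigma_s=\sigma(R)$ by (F4). If it has, then $\varphi(\sigma_s)=0$. Thus
\begin{equation}\label{eq:couple}
\varphi(\sigma_s)\le\varphi(\sigma(R)),\qquad\text{with equality when }\pi(s)=o .
\end{equation}

Fix a value of $R$, and let $j=s-1-b$. The point $o$ lies in one of the $b$ blank slots or in one of the slots $s,\dots,K$. For each such location, exactly $(K-1-j)!$ orderings agree with the $j$ recorded points. The erasures agree with $R$ with probability $(1-\rho)^j\rho^{b-1}$ if $o$ is in a blank slot, and with probability $(1-\rho)^j\rho^b$ otherwise. Therefore
\[
\Pr[\pi(s)=o\mid R]=\frac1{K-s+1+b/\rho}=\frac1{K+X}\ge\frac1K\Big(1-\frac{X^+}K\Big),
\qquad\text{where }X=\frac b\rho-(s-1).
\]
Let $N\sim\mathrm{Bin}(s-1,\rho)$ be the number of erased slots before $s$. Then $b\le N+1$, and $\E(N-\E N)^+=\frac12\E|N-\E N|\le\frac12\sqrt{\rho K}$. Since $\rho^3K\ge1$,
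\[
\frac{\E X^+}K\le\frac1{\rho K}+\frac1{2\sqrt{\rho K}}\le\beta .
\]
Using both parts of \eqref{eq:couple}, we conclude that
\[
\E\big[\varphi(\sigma_s)\mathbf 1\{\pi(s)=o\}\big]
=\E\frac{\varphi(\sigma(R))}{K+X}
\ge\frac{\E\varphi(\sigma(R))-\beta y}K
\ge\frac{\E\varphi(\sigma_s)-\beta y}K.\qedhere
\]
\end{proof}

\paragraph{Step 2: the improvement that $O$ offers to a rung.}
Fix a deterministic ordering of $O$, and let $O_{<o}$ be the set of points preceding $o$ in it. Put $y_o=f_v(o|O_{<o})$, so that $y_o\ge0$ and $\sum_oy_o\le F$.

Consider any state between arrivals and any $1\le\ell\le h$. Write $S=L_{\ell-1}$ and $\omega_o=f_v(o|S\cup O_{<o})$. By (F1),
\[
\delta:=V_\ell-\Psi_\ell(S)=V_\ell-V_{\ell-1}-v\big(C_{\ell-1}(S)-C_\ell(S)\big)\ge0 .
\]
Submodularity gives $\omega_o\le y_o$ and $\omega_o\le f_v(o|S)$. We also have $g_\ell(o)\ge f_v(o|S)-vC_\ell(o|S)-\delta$ and $C_\ell(o|S)\ge0$. Hence
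\begin{align}
\sum_{o\in O}\min\{y_o,g_\ell(o)\}
&\ge\sum_{o\in O}\big(\omega_o-vC_\ell(o|S)-\delta\big)\notag\\
&\ge F-f_v(S)-v\sum_{o\in O}C_\ell(o|S)-K\delta
&&\text{telescoping; monotonicity}\notag\\
&\ge F-V_{\ell-1}-K(V_\ell-V_{\ell-1}),
&&\text{by \eqref{eq:afford}}\label{eq:offer}
\end{align}
where the last line also uses $f_v(S)=V_{\ell-1}+vC_{\ell-1}(S)$. We split the left side according to whether $o$ would be selected:
\[
\varphi_{\ell,o}=\min\{y_o,g_\ell(o)\}\,\mathbf 1\{\score(o)>\tau\},\qquad
z_\ell=\frac1K\sum_{o\in O}\min\{y_o,g_\ell(o)\}\,\mathbf 1\{\score(o)\le\tau\}.
\]
By the definition of the score, every state satisfies
\begin{equation}\label{eq:waste}
\sum_{\ell=1}^hz_\ell\le\tau .
\end{equation}
By (F3), $\varphi_{\ell,o}$ vanishes when $o\in H$. Thus Lemma~\ref{lem:erase} applies to it with $y=y_o$.

\paragraph{Step 3: one slot gains one rung.}
Let $A^s_\ell=\E V_\ell(\sigma_s)$ and $Z^s_\ell=\E z_\ell(\sigma_s)$. If slot $s$ holds $o$ and is not erased, then $V_\ell$ increases by at least $\varphi_{\ell,o}(\sigma_s)$, by (F3). Later points cannot lower it. For $1\le s,\ell\le h$, it follows that
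\begin{align}
A^{s+1}_\ell
&\ge A^s_\ell+(1-\rho)\sum_{o\in O}\E\big[\varphi_{\ell,o}(\sigma_s)\mathbf 1\{\pi(s)=o\}\big]\notag\\
&\ge A^s_\ell+q\Big(\sum_{o\in O}\E\varphi_{\ell,o}(\sigma_s)-\beta F\Big)
&&\text{Lemma~\ref{lem:erase}}\notag\\
&\ge A^s_\ell+q\big((1-\beta)F-A^s_{\ell-1}\big)-(1-\rho)\big(A^s_\ell-A^s_{\ell-1}+Z^s_\ell\big)
&&\text{by \eqref{eq:offer}}\notag\\
&\ge(1-q)A^s_{\ell-1}+q(1-\beta)F-Z^s_\ell .
&&\text{by (F1)}\label{eq:rec}
\end{align}

\paragraph{Step 4: averaging over starting times.}
Let $w=\lceil\epsilon h/2\rceil\le h$. For $u\in\{0,\dots,w-1\}$, apply \eqref{eq:rec} with $\ell=s-u$ for $s=u+1,\dots,h$. Since $A_0^{u+1}\ge0$,
\[
A^{h+1}_h\ge A^{h+1}_{h-u}\ge\big(1-(1-q)^{h-u}\big)(1-\beta)F-\sum_{s=u+1}^hZ^s_{s-u}.
\]
Different values of $u$ use disjoint sets of pairs $(s,\ell)$. By \eqref{eq:waste}, the final sums add up to at most $h\tau$. For some $u$, the final sum is therefore at most $h\tau/w\le\epsilon v/4\le\epsilon F/2$.

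For this $u$ we have $u\le\epsilon h/2$. Since $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$,
\[
1-(1-q)^{h-u}\ge(1-1/e)(1-\rho)(1-\epsilon/2)\,h/K .
\]
Finally, $(1-\beta)(1-\rho)=1-\rho\big(\frac32+\rho(\frac12-\rho)\big)\ge1-\frac{25}{16}\rho$, and $\frac{25}{16}(1-1/e)<1$. Combining these bounds gives
\[
A^{h+1}_h\ge\big((1-1/e)h/K-\rho-\epsilon/2\big)F-\epsilon F/2 .
\]
This holds for every outcome of the conditioning, which proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:card}}\label{apx:card}
We first bound the resources used by \texttt{Robust-Select} for any one schedule. Since $C_\ell$ is monotone, between arrivals we have $V_\ell-\Psi_\ell(\emptyset)\le f_v(L_\ell)\le\min\{v,f(\best)\}$. By (F2), the number of updates made so far by the copy of scale $v$ is at most
\[
\frac{8h}{\epsilon^2}\cdot\frac{\min\{v,f(\best)\}}{v}.
\]
This also bounds $|H|$. The surviving scales are powers of two greater than $f(\best)$, so their lists have total length at most $16h/\epsilon^2$. A copy with a nonempty list has $v\le8hf(\best)/\epsilon^2$. A copy with an empty list gives the current point a score of at most $hf(\{x\})\le hf(\best)$, so it can select $x$ only if the same inequality holds. Thus $O(\log(2h/\epsilon))$ copies need attention at each arrival. Each update is followed by at most $|H|$ score evaluations, so the running time is polynomial.

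Next, imagine that one copy is run to the end of the stream even if it is deleted, and let $L_h$ be its final top rung. Then
\begin{equation}\label{eq:best}
f(\best)\ge f_v(L_h).
\end{equation}
Indeed, if the copy is deleted then $f(\best)\ge v$. Otherwise $\best$ has been compared with $L_h$.

Now take the zero schedule with $h=k$. All rungs are feasible by (F1), and the memory bound follows after counting $\best$. Assume $\OPT>0$. By monotonicity there is a set $O$ of exactly $k$ clean points with $f(O)=\OPT$, and the zero schedule affords it. Choose a power of two $v\in[\OPT,2\OPT]$. Since $\Psi_k=f_v$, Proposition~\ref{prop} and \eqref{eq:best} give the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:pack}}\label{apx:pack}
\begin{lemma}\label{lem:P}
Let $0<\epsilon\le1/2$, $\kappa\ge1$ and $B\ge\epsilon^{-2}\ln(6\kappa m/\epsilon)$.
\begin{enumerate}
\item[(a)] If $O$ is feasible, then $\sum_{o\in O}P(o|S)\le\epsilon BP(S)$ for every $S$.
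\item[(b)] If $P(S)\le(2\kappa/\epsilon)\,e^{(1-2\epsilon)(\epsilon B+1)}$, then $S$ is feasible.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding $o\notin S$ multiplies the $i$th product in $P(S)$ by $1+\epsilon a_i(o)$. Summing the increases over $o\in O$ gives (a). For (b), use $(1+\epsilon)^a\le1+\epsilon a$ for $a\in[0,1]$ to get
\[
\ln(1+\epsilon)\sum_{x\in S}a_i(x)\le\ln\big(mP(S)\big)\le(1-2\epsilon)\epsilon B+\ln(2e\kappa m/\epsilon)\le\epsilon(1-\epsilon)B .
\]
The claim follows because $\ln(1+\epsilon)\ge\epsilon(1-\epsilon)$.
\end{proof}

\paragraph{Feasibility and memory.}
By (F1), $vC_\ell(L_\ell)\le f_v(L_\ell)\le v$, so $P(L_\ell)\le(2/\epsilon)\gamma^{-h}$. Since $1/\gamma=1+(\epsilon B+1)/(K-1)$, we have $\gamma^{-h}\le e^{(1-2\epsilon)(\epsilon B+1)}$. Every rung is therefore feasible, by Lemma~\ref{lem:P}(b) with $\kappa=1$. Singletons are feasible too, so $\best$ is feasible. The values $K_j\le r$ sum to $O(r/\epsilon)$, and the resource bounds follow from Appendix~\ref{apx:card}.

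\paragraph{Value.}
Assume $\OPT>0$. Every set of at most $B$ points is feasible, so by monotonicity there is an optimal set $O^*\subseteq\G$ with $B\le|O^*|\le r$. Let $K$ be the largest $K_j\le|O^*|$. Then $K\ge|O^*|/(1+\epsilon)$. Order $O^*$ arbitrarily, and let $O$ consist of the $K$ points with the largest increments $f(o|O^*_{<o})$. Submodularity gives $f(O)\ge(K/|O^*|)\OPT\ge(1-\epsilon)\OPT$.

The schedule for $K$ affords $O$. Indeed, by Lemma~\ref{lem:P}(a) and the choice of $\gamma$,
\[
\sum_{o\in O}C_\ell(o|S)+C_{\ell-1}(S)\le\epsilon\gamma^{\ell-1}P(S)(\epsilon B\gamma+1)=\epsilon\gamma^{\ell-1}P(S)\,K(1-\gamma),
\]
and the last expression is the right side of \eqref{eq:afford}. Moreover, $h/K\ge1-2\epsilon-2/K\ge1-3\epsilon$, since $K\ge B\ge2/\epsilon$.

Choose a power of two $v\in[f(O),2f(O)]$. As $C_h\ge-\epsilon$, we have $f_v(L_h)\ge\Psi_h(L_h)-2\epsilon f(O)$. Proposition~\ref{prop} and \eqref{eq:best} now give
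\[
\E f(\best)\ge\big((1-1/e)(1-3\epsilon)-3\epsilon-\rho\big)f(O)\ge(1-1/e-6\epsilon-\rho)\OPT,
\]
where the last step uses $(1-\epsilon)\OPT\le f(O)\le\OPT$.\qed

\subsection{Proof of Theorem~\ref{thm:online}}\label{apx:online}
If $\epsilon>1/2$, nothing is selected and the claim is trivial. Otherwise Lemma~\ref{lem:P} applies, because $1/\epsilon\le B$. Let $T=1-2\epsilon$, and let $L_t$ be the set selected up to time $t$. Define
\[
\Phi_t(S)=\frac{\epsilon v}\kappa e^{-(\epsilon B+1)t}P(S),\qquad W_t=f_v(L_t)-\Phi_t(L_t).
\]
The process $W$ starts at a value of at least $-\epsilon v/\kappa\ge-\epsilon\,\OPT$. It increases both at selections and between them. Hence $\Phi_T(L_T)\le2v$, and $L_T$ is feasible by Lemma~\ref{lem:P}(b).

Let $O\subseteq\G$ be optimal. For $o\in O$, put $J_o(t)=\big(f_v(o|L_t)-\Phi_t(o|L_t)\big)^+$. Let $\widetilde J_o(t)$ be the same quantity in the run with $o$ removed from the stream. If $o\notin L_t$, the two runs agree up to time $t$. If $o\in L_t$, then $J_o(t)=0$. Thus $\widetilde J_o\ge J_o$, and submodularity and Lemma~\ref{lem:P}(a) give
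\begin{equation}\label{eq:jumps}
\sum_{o\in O}\widetilde J_o(t)\ge\OPT-f_v(L_t)-\epsilon B\Phi_t(L_t).
\end{equation}

If $o$ arrives at time $t_o\le T$, then almost surely $e^tW_t$ jumps by $e^{t_o}\widetilde J_o(t_o)$. Since $t_o$ is uniform and independent of $\widetilde J_o$, the expected jump due to $o$ is $\int_0^Te^t\,\E\widetilde J_o(t)\,dt$. All other jumps are nonnegative. Between jumps, the derivative of $e^tW_t$ is $e^t\big(f_v(L_t)+\epsilon B\Phi_t(L_t)\big)$. Adding these contributions and using \eqref{eq:jumps},
\[
e^T\,\E W_T\ge(e^T-1)\OPT-\epsilon\,\OPT .
\]
Therefore $\E f(L_T)\ge\E W_T\ge\big((1-1/e)T-\epsilon\big)\OPT\ge(1-1/e-3\epsilon)\OPT$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}
Let $k=2B$, $d=\lfloor\frac12\sqrt{B\ln m}\rfloor-2$ and $s=k-d$. For large $B$ we have $0\le d\le B/2$, so $B<s\le k$. The points form $N=\lceil k^{3k}\ln k\rceil$ classes of $k$ points each, and all of them are clean. Call a set a \emph{transversal} if its points lie in distinct classes.

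\paragraph{The budgets.}
In the first budget every point costs $1/2$, so feasible sets have at most $k$ points. For each other budget and each class, independently, a uniformly random half of the class costs $1$ and the other half costs $0$. Every class is then feasible.

A fixed transversal of size $s$ has independent $\mathrm{Bin}(s,1/2)$ loads in these $m-1$ budgets. We use the standard bounds $\Pr[\mathrm{Bin}(s,1/2)=j]\ge e^{-s\,\mathrm{KL}(j/s\,\|\,1/2)}/(s+1)$ and $\mathrm{KL}(p\,\|\,1/2)\le(2p-1)^2$. They show that each load equals $B+1$ with probability at least
\[
\frac{e^{-(d+2)^2/s}}{s+1}\ge\frac{m^{-1/4}}{k+1}.
\]
The transversal is thus feasible with probability at most $\exp\big(-(m-1)m^{-1/4}/(k+1)\big)=\exp(-\Omega(B^{11/4}))$. There are at most $(Nk)^k=\exp(O(B^2\log B))$ such transversals. For large $B$ we can therefore fix the costs so that every feasible transversal has fewer than $s$ points.

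\paragraph{The value function.}
Make each point \emph{live} independently with probability $k^{-3}$. Let $\Lambda_c$ be the set of live points of class $c$, and put
\[
f(S)=1-\prod_{c=1}^N\Big(1-\frac{|S\cap\Lambda_c|}k\Big).
\]
This is the probability that $S$ contains a marked live point when one uniformly random point of each class is marked. It is a coverage function, so it is monotone submodular. With probability at least $1-\exp(-Nk^{-3k})\ge1-1/k$, some class is entirely live, and then $\OPT=1$.

\paragraph{The algorithm.}
Take an algorithm with ratio $\alpha$, tell it that $\OPT=1$, and refuse any selection that would violate a budget. Its expected value is at least $\alpha(1-1/k)$.

Its observations at any time are independent of which later points are live. Whenever it selects a point, the conditional probability that a later point of the same class is live is therefore at most $k^{-2}$. It makes at most $k$ selections, so with probability at least $1-1/k$ its selected live points form a transversal. That transversal is feasible, so in this case the value is at most
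\[
1-(1-1/k)^{s-1}\le1-e^{-(s-1)/(k-1)}\le1-\frac1e-\frac d{ek}.
\]
Since $f\le1$ always,
\[
\alpha\le1-\frac1e-\frac d{2eB}+O(1/B)=1-\frac1e-\frac1{4e}\sqrt{\frac{\ln m}B}+O(1/B).
\]
As $4e<12$, the theorem follows for all sufficiently large $B$.\qed

\end{document}
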